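# STATE CONSTRAINTS FOR THE HEAT EQUATION WITH SMOOTH, NOWHERE VANISHING NOISE: NO CONTACT FOR N ≤ 2, NO MULTIPLIER AND LAVRENTIEV ORDER 1/4 FOR N ≤ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic control problem for the Neumann heat equation in dimension $N\le3$ is studied. The noise is additive and spatially smooth, with positive variance at every point. The control is distributed, adapted and unrestricted. A pointwise lower bound on the state, strict at the initial time, has to hold almost surely. For $N\le2$, the optimal state is shown never to touch the bound, although raising the bound has a positive marginal price. For $N\le3$, no Lagrange multiplier exists among the integrable random measures. The Lavrentiev regularized problems have multipliers in $L^2$, whose mass tends to zero in probability while its expectation tends to the marginal price. The regularized controls converge with the exact order $1/4$.

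**Key words.** Optimal control, stochastic heat equation, almost sure state constraints, Lavrentiev regularization, Lagrange multipliers, active set.

**AMS subject classifications.** 49K20, 49K45, 49N10, 60H15, 93E20

**1. Introduction.** The Lagrange multiplier of a pointwise state constraint $y\ge y_c$ is in general a measure on the active set, see Casas [1]. Meyer, Rösch and Tröltzsch [16] obtained multipliers in $L^2$ by passing to the constraint $\varepsilon u+y\ge y_c$, and they proved convergence of the controls as $\varepsilon\downarrow0$. We refer to Cherednichenko and Rösch [2] for error estimates of order $\sqrt\varepsilon$, to Hinze and Meyer [12] for weak convergence of the multipliers, and to Neitzel and Tröltzsch [18] for parabolic problems.

The construction of regular multipliers in [16, Section 6] needs only a square integrable bound and an invertible operator $\varepsilon I+G$, where $G$ is the control-to-state map. It therefore still works when the equation is driven by noise and the constraint has to hold on almost every path. In this paper, we determine what the method approximates in that case, and how fast. We consider
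$$dy-\Delta y\,dt=u\,dt+dW$$
in dimension $N\le3$, with Neumann conditions, a quadratic objective, unrestricted adapted controls, spatially smooth data and noise, and $y(0)>y_c$. Let $\sigma(x)^2$ be the variance of $W_1(x)$. If $\sigma>0$ on the closed domain, for which a single Brownian motion suffices, we prove the following.

* For $N\le2$, the active set is almost surely empty (Theorem 5.4). Nevertheless, the derivative $Q_0$ of the optimal value with respect to a constant shift of $y_c$ is positive (Lemma 4.4).
* For $N\le3$, no integrable random measure is a Lagrange multiplier (Theorem 5.4). The mass of the regular multipliers tends to $0$ in probability, whereas its expectation tends to $Q_0$ (Theorem 6.3).
* For $N\le3$, the regularization error of the control is $\varepsilon^{1/4+o(1)}$ (Theorems 6.2 and 7.3). This holds for all data satisfying our assumptions, however weak the noise.

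Whether the active set is also empty for $N=3$ is left open.

Singular multipliers for almost sure constraints go back to Rockafellar and Wets [20]. For two-stage problems with random PDEs, we refer to Geiersbach and Wollner [10] and Geiersbach and Hintermüller [9]. For nondegenerate diffusions in finite dimensions, Lasry and Lions [14] showed that the optimal feedback blows up at the boundary and keeps the state inside. Recent work in this direction is due to De Angelis and Ekström [5] and Lise and Touzi [15]. Fuhrman [8] treats Hilbert spaces when the control acts through the noise, so that the optimal law is a conditioned law. That representation is not available here, since the control ranges over all of $L^2$. Hitting properties of SPDEs with a prescribed singular drift are studied by Dalang, Mueller and Zambotti [4]. In our problem the drift is unknown and nonlocal. The main step is to show that its local averages dominate the force of a logarithmic barrier.

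**2. An introductory example without space variable.** Let $\beta$ be a Brownian motion and $w_0>0$. Minimize $\mathbb E\int_0^Tu^2dt$ subject to
$$w_t=w_0+\int_0^tu_s\,ds+\beta_t\ge0 .$$
The classical solution is Brownian motion conditioned to stay positive, cf. [5], [8]. Its feedback
$$u=\partial_w\log\operatorname{erf}\big(w/\sqrt{2(T-t)}\big)$$
behaves like $1/w$ near the bound, and $w$ never vanishes. The control is a positive local martingale that ends at zero, so it is not a martingale, cf. [6].

With a space variable, contact could occur at exceptional random points, where diffusion competes with the control. We have to exclude this without any formula for the feedback. The example is not used in the proofs.

**3. The control problem and its regularization.** Let $D\subset\mathbb R^N$, $N\in\{1,2,3\}$, be a bounded connected Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. Let $A=-\Delta$ with homogeneous Neumann conditions, and let $S(t)=e^{-tA}$.

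We use two known facts. First, $\operatorname{dom}A$ embeds into $C^\alpha(\bar D)$ for some $\alpha>0$ [19]. Second, $S(t)1=1$, and $S(t)$ has a continuous symmetric kernel on $\bar D\times\bar D$ with
$$c^{-1}t^{-N/2}e^{-c|x-x'|^2/t}\le k_t(x,x')\le c\,t^{-N/2}e^{-|x-x'|^2/(ct)},\qquad 0<t\le1,\tag{3.1}$$
for some $c\ge1$ [11]. In particular, the norms of $S(t):L^1\to L^2$ and $S(t):L^2\to L^\infty$ are at most $C(1+t^{-N/4})$, and $\mathcal D=\operatorname{dom}A^2$ is dense in $C(\bar D)$. We scale the graph norm of $\mathcal D$ so that it dominates $\|\varphi\|$, $\|\varphi\|_{C^\alpha}$ and $\|A\varphi\|_\infty$.

**Standing assumptions.** We are given $T,\kappa>0$, $y_d\in L^\infty((0,T)\times D)$, and $y_0,y_c\in\mathcal D$ with $w_0:=y_0-y_c>0$ on $\bar D$. The noise is
$$W_t=\sum_k\sigma_k\beta_k(t),\qquad\sum_k\|\sigma_k\|_{\mathcal D}<\infty,\qquad\sigma(x)^2:=\sum_k\sigma_k(x)^2,$$
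with independent Brownian motions $\beta_k$. We use their augmented filtration, so all local martingales are continuous. Conditional expectation at time $t$ is denoted by $\mathbb E_t$. For $\gamma<1/2$, the norm $\Gamma_\gamma$ of $W$ in $C^\gamma([0,T];\mathcal D)$ has finite moments of all orders.

Let $U$ be the Hilbert space of predictable processes in $L^2(\Omega\times(0,T);L^2(D))$. Our problem is
$$(P)\quad\left\{\begin{array}{ll}\text{minimize}&J(u)=\frac12\|y-y_d\|_U^2+\frac\kappa2\|u\|_U^2,\quad u\in U,\\[2pt]\text{subject to}&dy+Ay\,dt=u\,dt+dW,\quad y(0)=y_0,\\[2pt]&y\ge y_c\quad\text{a.e. in }\Omega\times(0,T)\times D.\end{array}\right.$$
In the regularized problem $(P_\varepsilon)$, $0<\varepsilon\le1$, the last line is replaced by $\varepsilon u+y\ge y_c$.

Define on $U$ the non-negativity preserving operators
$$(Gg)_t=\int_0^tS(t-s)g_s\,ds,\qquad(R_\varepsilon g)_t=\frac1\varepsilon\int_0^te^{-(t-s)/\varepsilon}S(t-s)g_s\,ds.$$
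Then $(G^*g)_t=\mathbb E_t\int_t^TS(s-t)g_s\,ds$, and similarly for $R_\varepsilon^*$. We have $\|R_\varepsilon\|\le1-e^{-T/\varepsilon}$, $R_\varepsilon\to I$ strongly, and
$$(\varepsilon+G)^{-1}=\varepsilon^{-1}(I-R_\varepsilon),\qquad(\varepsilon+G)R_\varepsilon=R_\varepsilon(\varepsilon+G)=G.\tag{3.2}$$
We call $w^u=y-y_c$ the *slack* of $u$. It is given by
$$w^u=z+Gu,\qquad z=w_0+W-G(Ay_0+AW).\tag{3.3}$$

Let $\mathcal X$ be the space of processes $F=S(\cdot)F_0+Gg$ with $F_0\in\operatorname{dom}A$ and $g\in U$, and write $LF=g$. This space contains every adapted $F\in L^2(\Omega;H^1(0,T;\operatorname{dom}A))$, with $LF=F'+AF$. A process $w$ is a slack if and only if $w-W$ belongs to $\mathcal X$ and starts at $w_0$.

**Averaging kernels.** Put
$$\mathcal K_\Lambda=\Big\{\varphi\in\mathcal D:\ \varphi\ge0,\ \int_D\varphi=1,\ |A\varphi|\le\Lambda\varphi\Big\},\qquad\Phi_\lambda=S(\lambda)(I+\lambda A)^{-1}=\int_1^\infty e^{1-r}S(r\lambda)\,dr.$$
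The set $\mathcal K_\Lambda$ is invariant under $S(r)$. We have $\lambda A\Phi_\lambda=S(\lambda)-\Phi_\lambda$. Moreover, (3.1) gives $k_\lambda\le Ck_{r\lambda}$ for $c^2\le r\le c^2+1$ and $\lambda\le(c^2+1)^{-1}$. We use only such $\lambda$. Hence, for some constant $c_1$, all $x\in\bar D$ and all $\psi\in\mathcal D$,
$$\Phi_\lambda(x,\cdot)\in\mathcal K_{c_1/\lambda},\qquad\|(S(r)\Phi_\lambda-I)\psi\|_\infty\le(r+2\lambda)\|\psi\|_{\mathcal D}.\tag{3.4}$$

Feasible controls are obtained by confining the noise to a thin tube.

LEMMA 3.1. *For $r\ge4$ and $0<\delta\le1$, there is a predictable $\mathcal D$-valued process $v^\delta$ such that $W^\delta=W+\int_0^\cdot v^\delta ds$ satisfies*
$$\sup_t\|W^\delta_t\|_{\mathcal D}\le\delta,\qquad\|v^\delta\|_{L^r(\Omega\times(0,T);\mathcal D)}\le C_r/\delta .$$

*Proof:* Solve $dX=-rX(1-X^2)^{-1}dt+d\beta$ with $X_0=0$, and put $\rho=1-X^2$. The drift of $\rho^{2-r}$ is $(r-2)(3\rho^{1-r}-2\rho^{-r})\le C_r-\rho^{-r}$. Therefore $X$ stays in $(-1,1)$ and $\mathbb E\int_0^t\rho^{-r}ds\le C_r(1+t)$. By Brownian scaling, each $\beta_k$ can be kept within $\delta/(1+\sum_j\|\sigma_j\|_{\mathcal D})$ of zero by a drift $v_k$ of $L^r$-norm at most $C_r/\delta$. Take $v^\delta=\sum_k\sigma_kv_k$. ■

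Unless stated otherwise, we take $r=4$. Formula (3.3) can be rewritten as
$$z=w_0+W^\delta-G(Ay_0+v^\delta+AW^\delta).\tag{3.5}$$
Let $c_0=\min\{1,\frac12\min w_0\}$ and $\chi_h(t)=(1-t/h)_+$. For $\delta\le c_0$ and $h\le T$, we obtain the feasible slacks
$$\hat w=w_0+W^{c_0}\ge c_0,\qquad w^{\delta,h}=W^\delta+\delta+\chi_h(w_0-\delta),\qquad c_0\chi_h\le w^{\delta,h}\le2\delta+C\chi_h.\tag{3.6}$$

Thus $(P)$ has a unique solution $\bar u$, with state $\bar y$ and slack $\bar w$. Put
$$p=G^*(\bar y-y_d),\qquad q=\nabla J(\bar u)=\kappa\bar u+p .$$
Then
$$(q,u-\bar u)_U\ge0\quad\text{for all feasible }u.\tag{3.7}$$
Maximal regularity gives $Ap\in U$. Since $\bar y\ge y_c$ and $N/4<1$,
$$-C\le p_t(x)\le C\,\mathbb E_t\big[1+\sup_s\|\bar y_s\|\big].\tag{3.8}$$
In particular, $p$ is bounded on almost every path.

As in [16, Section 6], the substitution $u\mapsto(\varepsilon+G)u+z$ turns $(P_\varepsilon)$ into a problem on the non-negative cone of $U$. Hence $(P_\varepsilon)$ has a unique solution $u_\varepsilon$, with state $y_\varepsilon$ and slack $w_\varepsilon$, and a regular multiplier $\mu_\varepsilon\in U$:
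$$q_\varepsilon:=\nabla J(u_\varepsilon)=(\varepsilon+G^*)\mu_\varepsilon,\qquad\mu_\varepsilon\ge0,\qquad(\mu_\varepsilon,\varepsilon u_\varepsilon+w_\varepsilon)_U=0.\tag{3.9}$$

**4. The optimality system of the unregularized problem.** This section is preparatory. Supermartingales as dual variables are familiar from utility maximization [13].

LEMMA 4.1. *We have $q\ge0$. For each $\varphi\in\mathcal D$, the process $(q_t,\varphi)$ agrees for a.e. $(\omega,t)$ with a càdlàg process $\langle q_t,\varphi\rangle$ that vanishes at $T$. There is an almost surely finite random measure $\mu\ge0$ on $(0,T]\times\bar D$ such that*
$$\langle q_t,\varphi\rangle=\langle q_0,\varphi\rangle+\int_0^t(q_s,A\varphi)\,ds+M^\varphi_t-V_t^\varphi,\qquad V^\varphi_t=\int_{(0,t]\times\bar D}\varphi\,d\mu,\tag{4.1}$$
*where $M^\varphi$ is a continuous local martingale and $V^\varphi$ is predictable.*

*Proof:* By (3.7), $Gg\ge0$ implies $(q,g)_U\ge0$. In particular, $q\ge0$. Inserting the control with slack $\hat w-c_0(1-\chi_h)\ge0$ in (3.7), we find
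$$\frac1h\,\mathbb E\int_0^h(q_t,1)\,dt\le C.\tag{4.2}$$

Extend $q$ by zero beyond $T$. For $\varphi\ge0$, put $Y_t=(q_t,\varphi)-\int_0^t(q_s,A\varphi)ds$. Let $s<t$ be Lebesgue points of $Y$ as an $L^1(\Omega)$-valued function, and let $B$ be an event known at time $s$. Let $\chi$ be the trapezoidal function that rises from $0$ to $1$ on $[s,s+h]$ and returns to $0$ on $[t,t+h]$. Then
$$0\le(q,L(1_B\chi\varphi))_U=\mathbb E\Big[1_B\int\chi'(r)Y_r\,dr\Big].$$
Letting $h\downarrow0$ shows that $Y$ is a supermartingale on its Lebesgue set. By (4.2), its expectation stays bounded as $t\downarrow0$. Its right limits along a countable dense set of Lebesgue points thus form a càdlàg supermartingale on $[0,\infty)$, equal to $Y$ for a.e. $(\omega,t)$.

The Doob–Meyer theorem gives the first identity in (4.1), with $V^\varphi$ increasing. General $\varphi$ are treated by adding a constant. By uniqueness of the decomposition, $V^\varphi$ is linear in $\varphi$. Apply the Riesz theorem pathwise to the increments of $V^\varphi$, with $\varphi$ in a countable rational subspace of $\mathcal D$ that contains $1$ and is dense in $C(\bar D)$. This yields $\mu$. The representation extends to all $\varphi\in\mathcal D$ because $|V^\varphi|\le\|\varphi\|_\infty V^1$. ■

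The process $Q_t=\langle q_t,1\rangle$ is a non-negative supermartingale without upward jumps. Its initial value $Q_0$ is deterministic, and $\mathbb EQ_t\to Q_0$ as $t\downarrow0$. For $n>Q_0$, let
$$\tau_n=\inf\{t:Q_t\ge n\}\wedge T .$$
Then $Q\le n$ on $[0,\tau_n]$, and almost surely $\tau_n=T$ for large $n$. Itô's formula for $(n-Q)^2$ gives $\mathbb E[M^1]_{\tau_n}\le n^2$. Since $V^1\le Q_0+M^1$, it follows that $V^1_{\tau_n}\in L^2(\Omega)$.

For $F\in\mathcal X$, define
$$m(F)=\langle q_0,F_0\rangle+(q,LF)_U ,$$
where the positive functional $\langle q_0,\cdot\rangle$ has been extended to $C(\bar D)$. Let $\bar{\mathcal X}$ consist of all $F\in U$ such that $F-F_j\to0$ in $L^\infty(\Omega\times(0,T)\times D)$ for some $F_j\in\mathcal X$. By (3.5), all slacks belong to $\bar{\mathcal X}$.

LEMMA 4.2. *The functional $m$ extends to a positive linear functional on $\bar{\mathcal X}$ with $m(1)=Q_0$, and*
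$$\mathbb E\int\Phi_\lambda\bar w\,d\mu\le m(\Phi_\lambda\bar w).\tag{4.3}$$

*Proof:* Let $0\le F\in\mathcal X$, and let $F^j$ be the projection of $\Phi_\lambda F$ onto the first $j$ eigenfunctions of $A$. Since $\Phi_\lambda:L^2(D)\to\operatorname{dom}A$ is compact, $e_j:=\sup_t\|F^j_t-\Phi_\lambda F_t\|_\infty\to0$ in $L^2(\Omega)$. By (4.1) and the product rule,
$$\langle q_t,F^j_t\rangle+\int_{(0,t]\times\bar D}F^jd\mu-\int_0^t(q,LF^j)\,ds$$
is a local martingale. On $[0,\tau_n]$ it has the integrable majorant $(n+V^1_{\tau_n})\sup_t\|F^j_t\|_\infty+\int_0^T|(q,LF^j)|ds$. Also $\langle q_{\tau_n},F^j_{\tau_n}\rangle\ge-ne_j$. Hence
$$\mathbb E\int_{(0,\tau_n]\times\bar D}F^jd\mu\le\langle q_0,F_0^j\rangle+\mathbb E\int_0^{\tau_n}(q,LF^j)\,ds+n\,\mathbb Ee_j .$$
Letting $j\to\infty$ and then $n\to\infty$, we get $0\le\mathbb E\int\Phi_\lambda F\,d\mu\le m(\Phi_\lambda F)$.

The limit $\lambda\downarrow0$ shows that $m$ is positive on $\mathcal X$. Therefore $|m(F)|\le Q_0\|F\|_{L^\infty}$, and $m$ extends to $\bar{\mathcal X}$. For (4.3), take $F=\bar w-W^\delta+\delta\ge\bar w$ and let $\delta\downarrow0$. ■

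The next estimate is a stochastic form of Frehse's regularity argument [7]. For the deterministic heat equation, see also [3].

LEMMA 4.3. *For all $u\in U$,*
$$m(w^u)=(q,u-\bar u)_U .\tag{4.4}$$
*Moreover, $m(\Phi_\lambda\bar w)\le C\lambda$, and $\bar w\in C([0,T];\operatorname{dom}A)$ almost surely.*

*Proof:* By definition, $m(w^u)-m(\bar w)=(q,u-\bar u)_U$. Thus (3.6) and (3.7) give
$$0\le m(\bar w)\le m(w^{\delta,h})\le2\delta Q_0+Cm(\chi_h),\qquad m(\chi_h)=Q_0-\frac1h\int_0^h\mathbb EQ_t\,dt\to0\tag{4.5}$$
as $h\downarrow0$. So $m(\bar w)=0$, which proves (4.4).

Write (3.5) with $\delta=1$ as
$$\bar w=\big(S(\cdot)y_0-y_c+W^1\big)+G(q/\kappa-g),\qquad g=p/\kappa+v^1+AW^1 .$$
The bracket is uniformly bounded in $\mathcal D$, and $Ag\in U$. By (3.4),
$$0\le m(\Phi_\lambda\bar w)=m((\Phi_\lambda-I)\bar w)\le C\lambda-\kappa^{-1}(q,(I-\Phi_\lambda)q)_U\le C\lambda.$$
After division by $\lambda$, the spectral theorem and Fatou's lemma yield $A^{1/2}q\in U$. Hence $G(q/\kappa-g)$ has continuous paths in $\operatorname{dom}A$. ■

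LEMMA 4.4. *The optimal value of $(P)$ with bound $y_c+c$, $c\in\mathbb R$, has the derivative $Q_0$ at $c=0$. If $\sigma\not\equiv0$, then $\mathbb EQ_t<Q_0$ for all $t\in(0,T]$. In particular, $Q_0>0$ in this case.*

*Proof:* If $w^u\ge c$, then $J(u)-J(\bar u)\ge m(w^u)\ge cQ_0$. Conversely, for $c\le c_0$ the slack
$$w=\bar w+c(1-\chi_h)+\frac{c_+}{c_0}(w^{\delta,h}-\bar w)$$
satisfies $w\ge c$ and has the cost $J(\bar u)+m(w)+O(c^2)$. By (4.5), $m(w)/c$ is arbitrarily close to $Q_0$ for small $\delta$ and $h$. This proves the first claim.

Suppose that $\mathbb EQ_{3a}=Q_0$ for some $0<a\le T/3$, so that $Q$ is a martingale on $[0,3a]$. Fix $t<a$ and an event $B$ known at time $t$. Let $\tilde W,\tilde v$ be given by Lemma 3.1 with $\delta=1$ for the increments of $W$ after $t$. Put $\theta(s)=\min\{(s-t)_+/a,1\}$. On $B\times(t,T]$, replace $\bar u$ by $\tilde v+A\tilde W+2\theta'+Ay_c$. There the new slack is
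$$w_s=S(s-t)\bar w_t+\tilde W_s+2\theta(s).$$
Let $\chi$ equal $1$ on $[0,2a]$, vanish after $3a$, and be linear in between. Then $w\ge1_B\theta-\chi$ everywhere. The martingale property gives $m(\chi)=0$ and $m(1_B\theta)=\mathbb E[1_BQ_t]$. By (4.4) and convexity, $m(w)$ is at most the increase of $J$. Since $\tilde W$ and $\tilde v$ are independent of the past, this increase is at most $C\,\mathbb E[1_B(1+\|\bar w_t\|^2)]$. Therefore
$$Q_t\le C(1+\|\bar w_t\|^2),\qquad t<a.$$

Put $X_t=\|(\bar w_t-z_t)_+\|$. Since $\bar w\ge0$, we have $\|(z_t)_-\|\le X_t$ and $\|\bar w_t\|\le\|z_t\|+X_t$. From $\bar u\le q/\kappa+C$, we obtain
$$X_t\le C\int_0^t(t-s)^{-3/4}\big(1+\|z_s\|^2+X_s^2\big)\,ds,\qquad t<a.\tag{4.6}$$
Choose $k$ and $b\in\mathbb R$ with $\|(w_0+b\sigma_k)_-\|\ge3$. By the Cameron–Martin theorem, the event $\sup_{t\le h}\|W_t-(t/h)b\sigma_k\|_{\mathcal D}\le1$ has positive probability for each $h$. On this event, $\|z_t\|$ is bounded on $[0,h]$ independently of $h$, and $X_h\ge\|(z_h)_-\|>1$ for small $h$. But $X$ is continuous and $X_0=0$, so (4.6) gives $X_h\le Ch^{1/4}$ for small $h$. This is a contradiction. ■

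**5. Absence of contact and loss of the multiplier.** For $\varphi\in L^2(D)$, put $\sigma_\varphi^2=\sum_k(\sigma_k,\varphi)^2$. By (3.8), there is a constant $C_0\ge0$ with $\bar u-Ay_c\le q/\kappa+C_0$.

LEMMA 5.1 (barrier inequality). *Let $\Lambda>0$. For a.e. $(\omega,t)$ and all $\varphi\in\mathcal K_\Lambda$ with $\sigma_\varphi>0$,*
$$\frac{(q_t,\varphi)}\kappa+C_0\ \ge\ \frac{\sigma_\varphi^2}{(\bar w_t,\varphi)}-\sigma_\varphi\Big(2\sqrt\Lambda+\frac1{\sqrt{T-t}}\Big).\tag{5.1}$$

*Proof:* Fix $\varphi$ and $\eta>0$, and set
$$X=(\bar w,\varphi),\qquad a=\frac{\langle q,\varphi\rangle}\kappa+C_0,\qquad r=\frac{\sigma_\varphi^2}{X+\eta},\qquad g(t)=\sigma_\varphi\Big(2\sqrt\Lambda+\frac1{\sqrt{T-t}}\Big).$$
The process $X\ge0$ has variance rate $\sigma_\varphi^2$ and drift $(\bar u-Ay_c,\varphi)-(\bar w,A\varphi)\le a+\Lambda X$. By (4.1), $a\ge0$ is the sum of a local martingale, a decreasing process, and a term with drift at most $\Lambda a$. Thus $Y=r-g-a$ is the sum of a local martingale, an increasing process, and a term with drift at least
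$$\frac{r^2}{\sigma_\varphi^2}(r-a)-\Lambda r-\Lambda a-g' .$$
Where $Y>0$, we have $r-a>g$, $r>a$ and $r>g$. There the drift is at least
$$\Big(\frac{rg^2}{2\sigma_\varphi^2}-2\Lambda r\Big)+\Big(\frac{g^3}{2\sigma_\varphi^2}-g'\Big)\ge0 .$$

Fix $t<T$ and let $\rho=\inf\{s\ge t:Y_s\le0\}$. Since $r\le\sigma_\varphi^2/\eta$ and $g(s)\to\infty$ as $s\uparrow T$, the time $\rho$ is bounded away from $T$. On the event $\{Y_t>0\}$, the process $Y$, started at $t$ and stopped at $\rho$, is a local submartingale that is bounded above. Fatou's lemma gives
$$\mathbb E[Y_t1_{\{Y_t>0\}}]\le\mathbb E[Y_\rho1_{\{Y_t>0\}}]\le0 .$$
So $Y_t\le0$ almost surely. For a.e. $(\omega,t)$, this holds simultaneously for rational $\eta$ and for $\varphi$ in a countable $L^2$-dense subset of $\{\varphi\in\mathcal K_\Lambda:\sigma_\varphi>0\}$. Continuity in $\varphi\in L^2(D)$ and the limit $\eta\downarrow0$ finish the proof. ■

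To reach the bound against this force, the noise would have to fall in a very particular way. We show that it never does. The covering argument follows the usual approach to exceptional times of Brownian motion, cf. [17].

LEMMA 5.2. *Almost surely, no point $(\zeta,x_0)\in(0,T)\times\bar D$ with $\sigma(x_0)>0$ has the following property: for every $\eta>0$ and all sufficiently small $b>0$, there is a continuous $Y:[0,b]\to[0,\infty)$ with*
$$Y(s)+\frac{19}{20}\,\sigma(x_0)^2\int_0^s\frac{dr}{Y(r)}\le W_{\zeta-s}(x_0)-W_\zeta(x_0)+\eta\sqrt b,\qquad0\le s\le b.\tag{5.2}$$

*Proof:* *Step 1: one Brownian motion.* Let $B$ be a standard Brownian motion, and consider
$$dZ=-\frac9{10}\,\frac{ds}Z+dB\tag{5.3}$$
up to the first zero of $Z$. Let $\Psi(\rho)$ be the multiple of $\int_0^\rho r^{9/5}e^{-r^2/2}dr$ with $\Psi(\infty)=1$. By Itô's formula, $\Psi(Z_s/\sqrt{t-s})$, stopped at that zero, is a bounded martingale for $s<t$. Hence $Z$ stays positive up to time $t$ with probability at most $C(Z_0/\sqrt t)^{14/5}$.

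For $K\ge2$, put $\ell_j=K^{-j}$, $b_j=\ell_j^2$ and $\xi_j=B(b_j)/\ell_j$. Let $E_j$ be the event that the solution of (5.3) with $Z(b_{j+1})=|B(b_{j+1})|+\ell_{j+1}$ stays positive up to time $b_j$. Given the path of $B$ up to $b_{j+1}$, this event has probability at most
$$\pi_j=CK^{-14/5}e^{3|\xi_{j+1}|}.$$
Successive conditioning yields $\mathbb E\prod_{j=i}^{n-1}(1_{E_j}/\pi_j)\le1$ for $i<n$.

The variables $g_k=(B(b_k)-B(b_{k+1}))/\ell_k$ for $k<n$, together with $g_n=\xi_n$, are independent centered Gaussians of variance at most one. Since $\xi_j=\sum_{k=j}^nK^{j-k}g_k$, we have $\sum_{j=i+1}^n|\xi_j|\le2\sum_{k=i+1}^n|g_k|$. Hölder's inequality with exponents $7/6$ and $7$ now gives
$$\mathbb P\Big(\bigcap_{j=i}^{n-1}E_j\Big)\le\Big(\mathbb E\prod_{j=i}^{n-1}\pi_j^6\Big)^{1/7}\le\big(C_1K^{-12/5}\big)^{n-i},\tag{5.4}$$
with an absolute constant $C_1$. Fix $K$ such that $C_1K^{-1/10}<1$.

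The event $E_j$ occurs whenever some continuous $Y\ge0$ satisfies
$$Y(s)+\frac9{10}\int_{b_{j+1}}^s\frac{dr}{Y(r)}<B(s)+\ell_{j+1},\qquad b_{j+1}\le s\le b_j.\tag{5.5}$$
Indeed, the right side is at most $Z(s)+\frac9{10}\int_{b_{j+1}}^sdr/Z$. So $Y<Z$ initially, and a first time with $Y=Z$ would contradict (5.5).

*Step 2: all points.* Fix $i$. For $n>i$, take a grid of mesh $\ell_n^{11/5}$ in $[b_i,T]$ and a net of mesh $\ell_n^{1/30}$ in $\bar D$. As $N\le3$, this can be done with at most $CK^{23n/10}$ pairs $(t,x)$. For each pair with $\sigma(x)>0$, apply Step 1 to the standard Brownian motion
$$B(s)=\big(W_{t-s}(x)-W_t(x)\big)/\sigma(x),\qquad0\le s\le b_i .$$
Let $H_{i,n}$ be the event that $\bigcap_{j=i}^{n-1}E_j$ occurs for at least one pair. By (5.4) and the choice of $K$, $\mathbb P(H_{i,n})\to0$ as $n\to\infty$. Thus $\bigcup_i\liminf_nH_{i,n}$ is a null set.

Suppose that $(\zeta,x_0)$ has the stated property. Take $\eta=\sigma(x_0)/(4K)$, and choose $i$ such that $b_i<\zeta$ and (5.2) is available for all $b\le b_i$. Let $(t,x)$ be a pair of level $n$ nearest to $(\zeta,x_0)$. For $s\le b_j$, replacing $(\zeta,x_0)$ by $(t,x)$ changes the increment in (5.2) by at most
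$$\Gamma_\gamma\big(2\ell_n^{11\gamma/5}+\ell_n^{\alpha/30}\ell_j^{2\gamma}\big).$$
Choose $\gamma<1/2$ with $11\gamma/5>1$ and $1-2\gamma<\alpha/30$. For large $n$, this error is at most $\eta\ell_j$ for all $i\le j<n$. Also $\sigma(x)\to\sigma(x_0)$. Dividing (5.2) with $b=b_j$ by $\sigma(x)$, we obtain (5.5) for the function $Y/\sigma(x)$. Hence $H_{i,n}$ occurs for all large $n$, and $\omega$ lies in the null set above. ■

We call $(\zeta,x_0)\in(0,T]\times\bar D$ a *flat contact point* if $\Phi_\lambda\bar w_\zeta(x_0)=o(\sqrt\lambda)$ along $\lambda=2^{-k}$, $k\to\infty$.

LEMMA 5.3. *Almost surely, there is no flat contact point with $\sigma(x_0)>0$.*

*Proof:* We argue on a fixed path outside a null set. The constants $C'$ may depend on the path and on $\zeta$. Let $(\zeta,x_0)$ be such a point.

Suppose first that $\zeta<T$. For dyadic $\lambda$, put $\varphi_s=S(s)\Phi_\lambda(x_0,\cdot)\in\mathcal K_{c_1/\lambda}$ and $Y(s)=(\bar w_{\zeta-s},\varphi_s)$. The equation $L(\bar w-W)=\bar u-Ay_c-AW$ gives
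$$Y(s)+\int_0^s\big(\bar u_{\zeta-r}-Ay_c-AW_{\zeta-r},\varphi_r\big)dr=\Phi_\lambda\bar w_\zeta(x_0)+(W_{\zeta-s},\varphi_s)-(W_\zeta,\varphi_0).$$
By (3.4), $\sigma_{\varphi_r}^2\ge\frac{19}{20}\sigma(x_0)^2$ for small $r$ and $\lambda$. Using (5.1), (3.8) and (3.4), we obtain for $s\le b\le\lambda$
$$Y(s)+\frac{19}{20}\sigma(x_0)^2\int_0^s\frac{dr}{Y(r)}\le W_{\zeta-s}(x_0)-W_\zeta(x_0)+o(\sqrt\lambda)+\frac{C'b}{\sqrt\lambda}.$$
Given $\eta$, choose $\varrho\ge1$ with $C'/\sqrt\varrho\le\eta/2$, and take a dyadic $\lambda\in[\varrho b,2\varrho b]$. Then (5.2) holds for all small $b$, contrary to Lemma 5.2.

Now let $\zeta=T$. Flatness implies $\bar w_T(x_0)=0$. Since $L(\bar w-W)\ge-C'$ and $\bar w_{T-s}\ge0$, Duhamel's formula gives
$$W_{T-s}(x_0)-W_T(x_0)\ge-C's.\tag{5.6}$$
The law of $(W_{T-s}-W_T)/\sqrt s$ in $C(\bar D)$ does not depend on $s$, and its support contains all $\pm\sigma_k$. By Blumenthal's zero-one law, almost surely all $\pm\sigma_k$ are limit points of this family as $s\downarrow0$. One of them is negative at $x_0$, which contradicts (5.6). ■

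**DEFINITION.** *A random signed measure $\nu$ on $[0,T]\times\bar D$ with integrable total variation is called a Lagrange multiplier for $(P)$ if $(q,g)_U=\mathbb E\int Gg\,d\nu$ for all bounded $g\in U$.*

This is only the stationarity condition. No sign, adaptedness or complementary slackness is required.

THEOREM 5.4. *Under the standing assumptions, the following holds.*

*(i) If $N\le2$, then almost surely $\bar y(t,x)>y_c(x)$ for all $t\in[0,T]$ and all $x\in\bar D$ with $\sigma(x)>0$.*

*(ii) If $N\le3$, then almost surely $\mu\big((0,T]\times\{\sigma>0\}\big)=0$.*

*(iii) If $N\le3$ and $\sigma>0$ on $\bar D$, then $(P)$ has no Lagrange multiplier. The process $Q$ is a continuous local martingale with $Q_0>0=Q_T$, and*
$$\mathbb P\big(\max_tQ_t\ge n\big)=Q_0/n\qquad\text{for all }n>Q_0.\tag{5.7}$$

*Proof:* (i) For $\psi\in\operatorname{dom}A$,
$$(I-\Phi_\lambda)\psi=\int_1^\infty e^{1-r}\int_0^{r\lambda}S(s)A\psi\,ds\,dr .$$
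If $N\le2$, the maximum norm of this function is at most $C\sqrt\lambda\,\|A\psi\|$. It is $O(\lambda)$ on the dense subspace $\mathcal D$, hence $o(\sqrt\lambda)$ for every $\psi\in\operatorname{dom}A$. By Lemma 4.3, every zero of $\bar w$ is therefore a flat contact point, and Lemma 5.3 applies.

(ii) By (4.3) and Lemma 4.3, the sum of $\lambda^{-1/2}\Phi_\lambda\bar w$ over small dyadic $\lambda$ has a finite expected $\mu$-integral. Thus, almost surely, $\mu$-almost every point is a flat contact point. Lemma 5.3 applies again.

(iii) Now $\mu=0$, so $Q=Q_0+M^1$. Lemma 4.4 gives $Q_0>0$. The process stopped at $\tau_n$ is a bounded martingale, and $Q_{\tau_n}=n1_{\{\tau_n<T\}}$. This proves (5.7).

Put $F^{n,h}_t=\min\{(t-\tau_n)_+/h,1\}$. By Fatou's lemma,
$$\liminf_{h\downarrow0}m(F^{n,h})=\liminf_{h\downarrow0}\mathbb E\,\frac1h\int_{\tau_n}^{\tau_n+h}Q_t\,dt\ge\mathbb EQ_{\tau_n}=Q_0.\tag{5.8}$$
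A multiplier $\nu$ would give $m(F^{n,h})\le\mathbb E[\|\nu\|_{TV}1_{\{\tau_n<T\}}]$. The right side tends to zero as $n\to\infty$, which contradicts (5.8). ■

**6. Convergence of the regularized problems.** We write $a_\varepsilon\lesssim\varepsilon^{b-}$ if for each $\eta>0$ there is $C_\eta$ with $a_\varepsilon\le C_\eta\varepsilon^{b-\eta}$ for $0<\varepsilon\le1$. Define
$$\nu_\varepsilon=(\varepsilon+G^*)^{-1}q,\qquad Z_\varepsilon=R_\varepsilon z-z .$$
By (3.2), $(\nu_\varepsilon,F)_U=m(R_\varepsilon F)$ for all $F\in U$. Consequently, $\nu_\varepsilon\ge0$ and $\|\nu_\varepsilon\|_{L^1}\le Q_0$. Also $\|\nu_\varepsilon\|_U\le C/\varepsilon$. For every $u\in U$,
$$R_\varepsilon(\varepsilon u+w^u)=w^u+Z_\varepsilon.\tag{6.1}$$

LEMMA 6.1. *Let $\Phi=I$ or $\Phi=\Phi_\lambda$. Then, uniformly in $\lambda$,*
$$(\nu_\varepsilon,\Phi(\varepsilon\bar u+\bar w))_U-m(\Phi\bar w)=m(\Phi Z_\varepsilon)\lesssim\varepsilon^{1/2-}.$$

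*Proof:* The equality follows from (6.1). Since $0\le w_0\in\mathcal D$, we have $R_\varepsilon w_0\le w_0+C\varepsilon$. Together with (3.5) and $(I-R_\varepsilon)G=\varepsilon R_\varepsilon$, this gives
$$Z_\varepsilon\le C\varepsilon+2\delta+\varepsilon R_\varepsilon v^\delta .$$
Interpolation between $L^1$ and $L^2$ yields $\|\nu_\varepsilon\|_{L^{r/(r-1)}}\le C\varepsilon^{-2/r}$. By Lemma 3.1,
$$m(\Phi Z_\varepsilon)\le C(\varepsilon+\delta)+\varepsilon(\nu_\varepsilon,\Phi v^\delta)_U\le C(\varepsilon+\delta)+C_r\varepsilon^{1-2/r}/\delta .$$
Take $\delta=\sqrt\varepsilon$ and $r$ large. ■

THEOREM 6.2. *Under the standing assumptions, $\|u_\varepsilon-\bar u\|_U\lesssim\varepsilon^{1/4-}$.*

*Proof:* By (3.2), the control $R_\varepsilon\bar u$ is feasible for $(P_\varepsilon)$. Its norm is at most $\|\bar u\|_U$, and its state is $\bar y-\varepsilon R_\varepsilon\bar u$. Hence $J(u_\varepsilon)\le J(\bar u)+C\varepsilon$. On the other hand,
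$$(q,u_\varepsilon-\bar u)_U=(\nu_\varepsilon,\varepsilon u_\varepsilon+w_\varepsilon)_U-(\nu_\varepsilon,\varepsilon\bar u+\bar w)_U\ge-m(Z_\varepsilon).$$
Strong convexity gives $\frac\kappa2\|u_\varepsilon-\bar u\|_U^2\le C\varepsilon+m(Z_\varepsilon)$. ■

Without noise, $Z_\varepsilon\le C\varepsilon$, and the same proof gives the familiar order $1/2$.

THEOREM 6.3. *Let $|\mu_\varepsilon|=\int_0^T\!\int_D\mu_\varepsilon\,dx\,dt$. Under the standing assumptions, $\mathbb E|\mu_\varepsilon|\to Q_0$ as $\varepsilon\downarrow0$. If $\sigma>0$ on $\bar D$, then $|\mu_\varepsilon|\to0$ in probability, although $Q_0>0$.*

*Proof:* By (3.2), (3.9), Theorem 6.2 and (4.4), every $u\in U$ satisfies
$$(\mu_\varepsilon,w^u)_U=(q_\varepsilon,R_\varepsilon u-u_\varepsilon)_U\to m(w^u).$$
Taking differences, we get $(\mu_\varepsilon,F)_U\to m(F)$ for all $F\in\mathcal X$ with $F_0=0$. This applies to $F=1-\chi_h$. Moreover, (3.6) gives $\limsup_\varepsilon(\mu_\varepsilon,\chi_h)_U\le m(w^{\delta,h})/c_0$. In view of (4.5), it follows that $\mathbb E|\mu_\varepsilon|\to Q_0$.

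Let $\sigma>0$ on $\bar D$. Since $1_{[0,\tau_n]}\le1-F^{n,h}$,
$$\limsup_{\varepsilon\downarrow0}\mathbb E\int_0^{\tau_n}\!\!\int_D\mu_\varepsilon\,dx\,dt\le Q_0-m(F^{n,h}).$$
By (5.8), the left side is zero. Markov's inequality and (5.7) now give $\limsup_\varepsilon\mathbb P(|\mu_\varepsilon|>a)\le Q_0/n$ for all $a>0$ and $n>Q_0$. ■

**7. Exactness of the order 1/4.** We show that $u_\varepsilon$ is bounded above by roughly $\varepsilon^{-1/2}$, whereas $\bar w$ comes close to zero so often that larger controls are needed. The first step uses the complete maximum principle of potential theory.

LEMMA 7.1. *Let $0<\gamma<1/2$ and $\Xi_t=\varepsilon^{\gamma-1}\mathbb E_t[1+\Gamma_\gamma]$. Then $u_\varepsilon\le C\,\Xi$ almost everywhere, with $C$ independent of $\varepsilon$.*

*Proof:* Extend $W$ by zero to negative times. Then
$$(R_\varepsilon W-W)_t=\frac1\varepsilon\int_0^\infty e^{-r/\varepsilon}\big(S(r)W_{t-r}-W_t\big)\,dr ,$$
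and (3.3) yields $Z_\varepsilon\le C_2\varepsilon^\gamma(1+\Gamma_\gamma)$. Since $Z_\varepsilon$ is adapted, $Z_\varepsilon\le C_2\varepsilon\Xi$. By (6.1), $w_\varepsilon\ge-C_2\varepsilon\Xi$. Hence $u_\varepsilon=-w_\varepsilon/\varepsilon\le C_2\Xi$ on $\{\mu_\varepsilon>0\}$.

Put $e=y_\varepsilon-y_d$ and $\Theta=\kappa C_2\Xi+G^*e_+$. As $\Xi$ is a positive martingale and $(I-R_\varepsilon^*)G^*=\varepsilon R_\varepsilon^*$, we have $R_\varepsilon^*\Theta\le\Theta$. On $\{\mu_\varepsilon>0\}$ we have $q_\varepsilon\le\Theta$. On $\{\mu_\varepsilon=0\}$, (3.2) and (3.9) give $q_\varepsilon=R_\varepsilon^*q_\varepsilon$. Therefore
$$(q_\varepsilon-\Theta)_+\le R_\varepsilon^*(q_\varepsilon-\Theta)_+$$
almost everywhere, and $\|R_\varepsilon^*\|<1$ implies $q_\varepsilon\le\Theta$. This means $\kappa u_\varepsilon\le\kappa C_2\Xi+G^*e_-$. Finally, $e_-\le C+C_2\varepsilon\Xi\le C\Xi$, so that $G^*e_-\le CT\,\Xi$. ■

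LEMMA 7.2. *Let $\sigma\not\equiv0$, $0<\eta<1$ and $\lambda=\delta^{1+\eta/2}$. For small $\delta$, the set*
$$E=\{(\omega,t,x):\ t\le T/2,\ \Phi_\lambda\bar w_t(x)<\delta\}$$
*has $\mathbb P\otimes dt\otimes dx$-measure at least $\delta^{3+2\eta}$.*

*Proof:* Put $h=\lambda^2$. For $\Phi=I$ or $\Phi=\Phi_\lambda$, (3.2) gives
$$h(\nu_h,\Phi\bar u)_U=\kappa(\bar u,(I-R_h)\Phi\bar u)_U+h(\bar y-y_d,R_h\Phi\bar u)_U .$$
The last term is $O(h)$. The first term on the right is non-negative, because $\Phi$ is positive semidefinite and commutes with the contraction $R_h$. Lemmas 6.1 and 4.3 thus imply
$$(\nu_h,\Phi_\lambda\bar w)_U\lesssim h^{1/2-},\qquad(\bar u,(I-R_h)\bar u)_U\lesssim h^{1/2-}.\tag{7.1}$$
We have $h\nu_h=\kappa(I-R_h^*)\bar u+hR_h^*(\bar y-y_d)$ and $\|(I-R_h^*)\bar u\|_U^2\le2(\bar u,(I-R_h)\bar u)_U$. Hence
$$\|\nu_h\|_U^2\lesssim h^{-3/2-}.\tag{7.2}$$

Let $\chi$ be the trapezoidal function that rises from $0$ to $1$ on $[0,a]$ and returns to $0$ on $[T/4,T/2]$. By Lemma 4.4, we can fix a small $a$ such that $m(\chi)\ge\mathbb EQ_a-\mathbb EQ_{T/4}>0$. As $h\downarrow0$,
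$$(\nu_h,\chi)_U=(q,R_h\chi')_U\to m(\chi).$$
By (7.1), the integral of $\nu_h$ over $\{\Phi_\lambda\bar w\ge\delta\}$ tends to zero. Therefore $m(\chi)/2\le(\nu_h,1_E)_U\le\|\nu_h\|_U|E|^{1/2}$ for small $\delta$. Since $h^{3/2}=\delta^{3+3\eta/2}$, the claim follows from (7.2). ■

THEOREM 7.3. *Let the standing assumptions hold, and let $\sigma>0$ on $\bar D$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{\log\|u_\varepsilon-\bar u\|_U}{\log\varepsilon}=\frac14 .$$

*Proof:* By Theorem 6.2, only a lower bound for the error is needed. Fix $0<\eta<1$ and put
$$\delta=\varepsilon^{1/2+\eta},\qquad\lambda=\delta^{1+\eta/2},\qquad\gamma=(1-\eta)/2 .$$
For $x\in D$, let $X_t=\Phi_\lambda\bar w_t(x)$. If $\varepsilon$ is small, then $X_0>\delta$, and the variance rate of $X$ is at least $s_0=\frac12\min\sigma^2$. By (3.4) and Lemma 7.1, the drift of $X$ on $\{X<\delta\}$ is at most
$$C\Xi+c_1\delta/\lambda+|\Phi_\lambda(\bar u-u_\varepsilon)| .$$

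Let $\vartheta(t)=(T-t)^4$ and $I_\delta=\mathbb E\iint\vartheta\,1_{\{X<\delta\}}\,dx\,dt$. Apply the Itô–Tanaka formula to $\vartheta\,(\delta-X)_+^2$, which vanishes at both ends of the time interval. Taking expectations and integrating over $x$, we get
$$s_0I_\delta\le\mathbb E\iint1_{\{X<\delta\}}\Big[2\delta\vartheta\big(C\Xi+c_1\delta/\lambda+|\Phi_\lambda(\bar u-u_\varepsilon)|\big)+\delta^2|\vartheta'|\Big]dx\,dt .$$
Three terms can be absorbed on the left:

* We have $\delta\Xi_t=\varepsilon^{\eta/2}\mathbb E_t[1+\Gamma_\gamma]$, and $\Gamma_\gamma$ has all moments. So the integral of $\delta\Xi$ over $\{2C\delta\Xi>s_0/4\}$ is $O(\delta^8)$.
* For small $\varepsilon$, we have $2c_1\delta^2/\lambda\le s_0/4$.
* By Young's inequality, $\delta^2|\vartheta'|\le s_0\vartheta/4+C\delta^8$.

With the Cauchy–Schwarz inequality for the remaining term, we arrive at
$$\frac{s_0}4I_\delta\le C\delta\,I_\delta^{1/2}\|\bar u-u_\varepsilon\|_U+C\delta^8 .$$
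Lemma 7.2 gives $I_\delta\ge c\,\delta^{3+2\eta}$, so the last term is negligible. Hence, for small $\varepsilon$,
$$\|\bar u-u_\varepsilon\|_U\ge c\,\delta^{1/2+\eta}=c\,\varepsilon^{(1/2+\eta)^2}.$$
Since $\eta$ is arbitrary, the theorem follows. ■
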